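# A Regularization Barrier for Dictionary Learning in Stochastic Dynamic Mode Decomposition of Reversible Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic dynamic mode decomposition with dictionary learning (SDMD-DL) alternates a gradient step on a prediction loss with a generator-based update of the Koopman matrix. We prove that training needs a ridge parameter $\gamma$ of order at least $\Delta t^5$, where $\Delta t$ is the sampling time. We consider reversible diffusions with nonlinear drift, infinite stationary data and exact coefficients. The dictionary contains fixed observables and any number of trainable linear combinations of finitely many centered features, whose span contains the fixed observables and their drifts. For small $\Delta t$ and $\gamma\le c\,\Delta t^5$, every fixed point of training is unstable, and almost no initialization leads to convergence.

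For one fixed and one trainable observable, with orthonormal features, we find the exact asymptotic threshold for the existence of nonzero fixed points. Below it, with small learning rates, the loss grows exponentially on an open set of initializations. An example has attracting fixed points above the threshold, so the exponent $5$ is optimal.

**Keywords:** stochastic Koopman operator, dictionary learning, regularization, non-convergence

## 1 Introduction

Data-driven Koopman methods represent a stochastic system by a matrix acting on a dictionary of observables. Good dictionaries are hard to choose by hand, so they are often trained. A convergence theory for such a method must therefore also address its training loop.

Xu et al. [10] introduced SDMD, which approximates the Koopman semigroup by $I+\Delta t\,G^{-1}H$, with $G,H$ the matrices of generator EDMD [5]. Their convergence analysis concerns prescribed dictionaries. For SDMD-DL they insert this formula into the alternating scheme of Li et al. [7], called EDMD-DL, and add a small multiple $\gamma I$ to $G$. In one experiment they report that EDMD-DL converges and SDMD-DL does not [10, Section 6.4].

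Existing error bounds do not address this behavior. In [8], the authors prove convergence rates for prescribed dictionaries. In [11], the author sharpens the analysis of SDMD and extends it to second order, for dictionaries that are deterministic or independent of the samples. In [2], the authors train dictionaries with a different, residual-based loss and a penalty on ill-conditioning. The closest precedents for our result come from reinforcement learning, where updates that differentiate only part of an error can diverge [1, 9]. We know of no earlier analysis of the fixed points of SDMD-DL.

We show that the guarantees of [10] cannot be extended to training with vanishing regularization. Our contributions, under Assumptions 2.1 and 2.2 and for small $\Delta t$, are the following.

- **A Lower Bound on Regularization:** For any number of trainable functions, all fixed points are unstable when $\gamma\le c\,\Delta t^5$ (Theorem 4.1).

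- **The Exact Threshold:** With one fixed observable $f$, one trainable observable and orthonormal features, nonzero fixed points appear at
$$\gamma\sim\frac{m_2^2\,(m_1m_3-m_2^2)}{32\,m_1^3}\,\Delta t^5,\qquad m_k=\langle f,(-\mathcal A)^kf\rangle .$$
Below this value the loss can diverge exponentially (Theorem 4.4).

- **The Role of the First-Order Step:** The EDMD-DL training flow always converges in our setting. In the setting of Theorem 4.4, the second-order update of [10, Appendix A] restores an attracting fixed point (Section 5).

Section 2 states the assumptions and Section 3 derives the training equation. Section 4 proves the main theorems. Section 5 compares update rules, Section 6 gives examples, and Section 7 discusses limitations.

## 2 Reversible Stochastic Koopman Operator

Let $(\mathbf X_t)$ be a diffusion with invariant probability measure $\rho$, Koopman semigroup $\mathcal K^t$ and generator $\mathcal A$. Inner products and norms of functions are taken in real $L^2(\rho)$. We abbreviate $\tau=\Delta t$.

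**Assumption 2.1.** The generator $\mathcal A$ is self-adjoint, its kernel consists of the constants, and $\mathbf X_0\sim\rho$.

**Assumption 2.2.** The *features* $\varphi_i\in\mathcal D(\mathcal A)$ are finitely many linearly independent functions of mean zero, with span $\mathcal H$. The *fixed observables* $f_1,\dots,f_r$, with $r\ge1$, are linearly independent, with span $\mathcal H_0$. Moreover:

- $\mathcal H_0\subset\mathcal H$ and $\mathcal A\mathcal H_0\subset\mathcal H$;
- no nonzero $f\in\mathcal H_0$ has $\mathcal Af\in\mathcal H_0$.

**Remark 2.3.** The usual fixed observables are the coordinates [7, 10], which we center. The first condition then says that the features can represent the coordinates and the drift. The second says that no nontrivial linear combination of the drift components is affine. The space $\mathcal H$ may also contain any finite set of exact nonconstant eigenfunctions.

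Let $B$ and $K$ be the compressions of $-\mathcal A$ and $\mathcal K^\tau$ to $\mathcal H$. Define $D=D_\tau$ by
$$K=I-\tau B+\tau^2D .$$
By the spectral theorem, $D\to D_0$ as $\tau\to0$, where $\langle\phi,D_0\psi\rangle=\frac12\langle\mathcal A\phi,\mathcal A\psi\rangle$. Both $B$ and $D_0$ are positive definite. Since $\mathcal A\mathcal H_0\subset\mathcal H$,
$$Bf=-\mathcal Af,\qquad D_0f=\tfrac12B^2f\qquad(f\in\mathcal H_0).\tag{1}$$

## 3 Computation Method with a Trainable Dictionary

**Notation:** The dictionary consists of the constant, the fixed observables, and $n\ge1$ trainable functions $u_j=\sum_i\theta_{ij}\varphi_i$. The constant forms a separate block with zero loss, so we omit it. Identify $\mathcal H$ with Euclidean space, and collect the functions as the columns of
$$F=[f_1\cdots f_r],\qquad U=[u_1\cdots u_n],\qquad\Psi=[F\ U].$$
Matrix norms are operator norms unless marked. Constants $C$ do not depend on $\tau$, $\gamma$ or $U$.

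### 3.1 Training Algorithm

With infinite data, $G=\Psi^\top\Psi$ and $H=-\Psi^\top B\Psi$. The prediction loss is
$$J(U,\widehat K)=\mathbb E\,\big|\Psi(\mathbf X_\tau)-\Psi(\mathbf X_0)\widehat K\big|^2 .$$
Algorithm 2 of [10], with the matrix computed from the current dictionary, repeats two steps for given $\gamma,\eta>0$:

1. Set $\widehat K=I+\tau(G+\gamma I)^{-1}H$.
2. With $\widehat K$ held fixed, replace $\theta$ by $\theta-\eta\nabla_\theta J$.

The penalty $\gamma\|\widehat K\|_F^2$ in [10] does not affect the second step. Every prediction error is at least the conditional variance, so
$$J(U,\widehat K)\ge\sum_j\big(|u_j|^2-|\mathcal K^\tau u_j|^2\big)\ge c_\tau\|U\|_F^2\tag{2}$$
for all $\widehat K$, with $c_\tau>0$.

### 3.2 Derivation of the Training Equation

Put
$$Q=\Psi\Psi^\top,\qquad\Gamma=\gamma(Q+\gamma)^{-1},\qquad\Pi=I-\Gamma,\qquad Z=(Q+\gamma)^{-1}U .$$
By stationarity, $J=\operatorname{tr}(G-2\widehat K^\top\Psi^\top K\Psi+\widehat K^\top G\widehat K)$. Hence
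$$\tfrac12\nabla_\Psi J=\Psi-K\Psi\widehat K-K\Psi\widehat K^\top+\Psi\widehat K\widehat K^\top .$$
The first step of the algorithm gives
$$\Psi\widehat K=(I-\tau\Pi B)\Psi,\qquad\Psi\widehat K^\top=\big(I-\tau QB(Q+\gamma)^{-1}\big)\Psi .$$
Substituting and keeping the trainable columns, we find that one iteration is $U\mapsto U+2\eta\tau\,\Theta\Phi(U)$. Here $\Theta=\sum_i\varphi_i\varphi_i^\top$ is positive definite and
$$\Phi(U)=-(B-\tau D)(2I-\tau\Pi B)U+\tau(\Gamma B-\tau D)QBZ .\tag{3}$$

We call $\dot U=\Theta\Phi(U)$ the *training flow*. A *fixed point* is a zero of $\Phi$. It is *unstable* if $\Theta\Phi'(U)$ has an eigenvalue with positive real part. It is *attracting* if all eigenvalues have negative real part. An attracting fixed point also attracts nearby iterates when $\eta$ is small.

Finally, define
$$\Gamma_0=\gamma(FF^\top+\gamma)^{-1},\quad\Pi_0=I-\Gamma_0,\quad S=\gamma I_n+U^\top\Gamma_0U,\quad R=\Gamma_0-\Gamma=\Pi-\Pi_0 .$$
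The Woodbury identity gives
$$Z=\Gamma_0US^{-1},\qquad R=ZSZ^\top,\qquad0\preceq R\preceq I .\tag{4}$$

## 4 Non-Convergence Analysis

The mechanism is a conflict between the two steps. The first-order formula overshoots the nonlinear part of the increment, and the gradient step reacts by shrinking the corresponding part of $U$. The matrix update cancels this correction by enlarging a coefficient, so the shrinking continues until the ridge term stops it. The large coefficient then pushes the trainable functions along the fixed ones. We examine this in two settings.

**Arbitrary Dictionary Size:** We show that all fixed points are unstable when $\gamma/\tau^5$ is small.

**One Trainable Observable:** We classify the fixed points throughout the range $\gamma\ll\tau^3$.

### 4.1 Instability in the Limit of Small Regularization

**Theorem 4.1.** Under Assumptions 2.1 and 2.2 there is $c>0$, independent of $n$, such that the following hold whenever $0<\tau\le c$ and $0<\gamma\le c\tau^5$.

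1. Every fixed point is unstable.
2. For all but finitely many learning rates $\eta>0$, the initializations whose iterates converge form a Lebesgue null set.
3. For almost every initialization of the training flow, neither $U(t)$ nor $\widehat K(t)$ converges as $t\to\infty$.

The proof rests on the following estimates.

**Lemma 4.2.** Let $U$ be a fixed point and let $\tau$ be small. For $z\in\operatorname{ran}Z$, put $u=(Q+\gamma)z$ and $p=\tau^2QBz$. Then
$$2Bu=\tau^{-1}\Gamma Bp-Dp+O(\tau|u|),\tag{5}$$
$$|p|\le C|u|,\qquad|\Gamma Bp|\le C\tau|u|,\qquad|u|\le C\tau^{-1}|p| .\tag{6}$$

*Proof.* If $z=Z\alpha$, then $u=U\alpha$, and (5) is the equation $\Phi(U)\alpha=0$. We have $\Gamma p=\tau^2\gamma\Pi Bz$ and $\gamma|z|\le|u|$, so $|\Gamma p|\le C\tau^2|u|$. Pairing (5) with $p$ gives $\langle p,Dp\rangle\le C|u||p|$, which proves the first bound. The other two follow from (5). ∎

**Proof of Theorem 4.1.** The field $\Phi$ commutes with right multiplication by orthogonal matrices and preserves zero columns. If $n>\dim\mathcal H$, any fixed point can therefore be rotated into an invariant subspace with only $\dim\mathcal H$ columns. So it suffices to prove part 1 for each fixed $n\le\dim\mathcal H$.

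Suppose part 1 fails. Then there is a sequence of fixed points, none unstable, with $\tau\to0$ and $\gamma/\tau^5\to0$. Set $\bar Q=Q/\|Q\|$, noting that $\|Q\|\ge\|F\|^2$. Pass to a subsequence with $\bar Q\to Q_\infty$. Let $P$ be the orthogonal projection onto $\mathcal H\ominus\mathcal H_0$, so that $\Gamma_0\to P$.

*Step 1: the range of $Q_\infty$ lies in $\mathcal H_0$.* By (4) and the last bound in (6),
$$\|Q\Gamma_0\|\le\gamma+\|QR\|\le\gamma+C\tau\|QBR\| .\tag{7}$$
Thus $Q_\infty P=0$. Since $Q_\infty\ne0$, Assumption 2.2 shows that
$$T:=PBQ_\infty BP$$
is a nonzero positive semidefinite operator.

*Step 2: $\bar QBR\to0$.* Put $\lambda_0=\sqrt{\gamma\tau^3}$, so that
$$\gamma/\tau\ll\lambda_0\ll\tau^4 .$$
Let $P_-$ be the spectral projection of $Q$ for $[0,\lambda_0]$, and let $P_+=I-P_-$. Since $FF^\top\preceq Q$, we have $\|\Pi_0P_-\|\le C\sqrt{\lambda_0}$. The first bound in (6) and the identity $(Q+\gamma)\Pi=Q$ yield
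$$\tau^2\|QBRP_-\|\le C\|QP_--(Q+\gamma)\Pi_0P_-\|\le C\sqrt{\lambda_0}\,\|Q\| .$$
Because $\Pi=R+\Pi_0$, it follows that
$$\bar QB\Pi P_-\to0 .\tag{8}$$

If the claim fails, then along a subsequence there are $z\in\operatorname{ran}Z$ with $|z|\le1$ and $|\bar QBz|\ge c_0>0$. Take $u,p$ as in Lemma 4.2 and put $h=\tau^2\|Q\|$. Then $p=h\bar QBz$, and $h\asymp|p|\le C|u|$. Consider
$$v=4u+Bp .$$

First, $|P_-u|\le\lambda_0+\gamma=o(|u|)$. By (6) and the transpose of (8),
$$P_-Bp=P_-\Gamma Bp+h\,(P_-\Pi B\bar Q)Bz=o(|u|).$$
Hence $P_-v=o(|u|)$.

Second, Step 1 and (1) give $Dp=\frac12B^2p+o(|u|)$. Equation (5) becomes
$$\tfrac12Bv=\tau^{-1}\Gamma Bp+o(|u|).$$
Since $\|\tau^{-1}P_+\Gamma\|\le\gamma/(\tau\lambda_0)\to0$, we obtain $P_+Bv=o(|u|)$.

Together these give
$$\langle v,Bv\rangle=\langle P_-v,Bv\rangle+\langle v,P_+Bv\rangle=o(|u||v|),$$
so $v=o(|u|)$. This forces $|u|\le C|p|$, and therefore $v=o(h)$. But
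$$\langle z,v\rangle=4\langle z,(Q+\gamma)z\rangle+h\langle Bz,\bar QBz\rangle\ge c_0^2h .$$
This contradiction proves the claim.

*Step 3: the Jacobian.* By (7) and Step 2,
$$\|S\|\le\gamma+\|\Gamma_0^{1/2}Q\Gamma_0^{1/2}\|\le\gamma+\|Q\Gamma_0\|=o(\tau\|Q\|).$$
Let $s_{\min}$ be the least eigenvalue of $S$. Then $\Lambda:=\tau\|Q\|/s_{\min}\to\infty$. From $s_{\min}ZZ^\top\preceq R$ and Step 2,
$$\|Z\|\le s_{\min}^{-1/2},\qquad\|QBZ\|=o\big(\|Q\|s_{\min}^{-1/2}\big).\tag{9}$$

The derivatives with respect to $U$ in a direction $E$ are
$$Q'=EU^\top+UE^\top,\qquad\Gamma'=-\Gamma EZ^\top-ZE^\top\Gamma,\qquad Z'=\Gamma ES^{-1}-ZE^\top Z .$$
Differentiate (3) with $\|E\|=1$. The first summand and the term containing $Q'$ contribute
$$O\big(1+\tau\|U\|s_{\min}^{-1/2}\big)=O(1+\sqrt{\tau\Lambda})=o(\Lambda).$$
In the second summand, the terms containing $\Gamma'$ and $ZE^\top Z$ are $o(\Lambda)$ by (9). What remains is
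$$\Lambda\,(\Gamma B-\tau D)\bar QB\Gamma\,E\,(s_{\min}S^{-1}).$$

By Step 2, $\Gamma B\bar QB\Gamma\to T$. Along a subsequence, $s_{\min}S^{-1}$ tends to a positive semidefinite matrix $S_\infty$ of norm one. Thus $\Lambda^{-1}\Theta\Phi'(U)$ tends to the map $E\mapsto\Theta TES_\infty$, which has a positive eigenvalue. The fixed points are eventually unstable, a contradiction. This proves part 1.

*Step 4: non-convergence.* Lemma A.1 gives part 2 and the assertion about $U(t)$. By (2), $J(\cdot,\widehat K)$ is a strictly convex quadratic. If $\widehat K(t)$ converges, then $U(t)$ solves an affine equation whose coefficients tend to those of an exponentially stable autonomous equation. So $U(t)$ converges as well, which proves part 3. ∎

**Corollary 4.3.** Fix $n,\tau,\gamma$ as in Theorem 4.1 and a radius $L$. Replace expectations by averages over $m$ independent pairs $(\mathbf X_0,\mathbf X_\tau)$. Almost surely, for all large $m$, every empirical fixed point with $\|U\|\le L$ is unstable.

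*Proof.* The empirical field depends smoothly on $U$ and finitely many sample means. It therefore converges almost surely to $\Theta\Phi$ in $C^1$ on the ball. A limit of empirical fixed points that are not unstable would contradict Theorem 4.1. ∎

### 4.2 The Exact Threshold for One Trainable Observable

Let $n=r=1$, with fixed observable $f$ and moments $m_k=\langle f,(-\mathcal A)^kf\rangle$. These are understood spectrally and equal $\langle f,B^kf\rangle$ for $k\le3$. Define
$$\kappa_*=\frac{m_2^2(m_1m_3-m_2^2)}{32m_1^3},\qquad\mathfrak s=2m_1m_3+\frac{m_1^2m_2}{m_0}-3m_2^2 .$$
Since $f$ is not an eigenfunction, the Cauchy–Schwarz inequality gives $\kappa_*>0$.

**Theorem 4.4.** Suppose Assumptions 2.1 and 2.2 hold, $n=r=1$, and the features are orthonormal. Consider a sequence with
$$\tau\to0,\qquad0<\gamma=o(\tau^3),\qquad\gamma/\tau^5\to\kappa\in[0,\infty].$$
For all sufficiently late terms, the origin is an unstable fixed point and the following hold.

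1. If $\kappa<\kappa_*$, there is no other fixed point. On a nonempty open set of initializations the loss grows at least exponentially, both for the flow and for all sufficiently small learning rates. If also $\dim\mathcal H=2$, the loss along the flow tends to infinity from almost every initialization.
2. If $\kappa>\kappa_*$, there are exactly two nonzero fixed points. They are attracting if $\mathfrak s>0$.
3. If $\mathfrak s<0$, every fixed point is unstable, whatever the value of $\kappa$.

Dividing $\Psi$ by $|f|$ and $\gamma$ by $|f|^2$, we may assume $m_0=1$. Set
$$g=Bf-m_1f,\qquad\beta=|g|,\qquad e=g/\beta,\qquad\zeta=g-\frac{\beta^2}{m_1}f,$$
$$\mu=\frac{m_3-m_1m_2}{2},\qquad\nu=\mu-\frac{\beta^2m_2}{2m_1}=\frac{m_1m_3-m_2^2}{2m_1}>0 .$$
Direct calculation gives
$$\langle B\zeta,f\rangle=0,\qquad\langle B\zeta,g\rangle=2\nu,\qquad\kappa_*=\frac{m_2^2\nu}{16m_1^2},\qquad\mathfrak s=2m_1(3\nu-\mu).\tag{10}$$

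Write $u=af+w$ with $w\perp f$. Put $s=\sqrt{1+a^2}$ and $\gamma'=\gamma/(1+\gamma)$. Writing $z$ for the single column of $Z$, (4) becomes
$$S=\gamma+\gamma'a^2+|w|^2,\qquad z=\frac{w+\gamma'af}{S},\qquad\Gamma=\Gamma_0-Szz^\top .$$
With $\ell=\langle Bf,z\rangle$, we have
$$\Gamma Bf=g-\ell w+\gamma'(m_1-a\ell)f,\qquad QBz=s^2\ell f+a\ell w+\langle Bw,z\rangle u .\tag{11}$$
Consequently
$$\Phi(u)=-2Bu+p_0\big(\tau^{-1}\Gamma Bf-Df\big)+\tau\mathcal Mu,\qquad p_0=\tau^2s^2\ell,\tag{12}$$
where
$$\mathcal M=2D+(B-\tau D)\Pi B+(\Gamma B-\tau D)\big(wz^\top Bff^\top+\langle Bw,z\rangle I\big).$$
The operator $\mathcal M$ is uniformly bounded, because $|w||z|\le1$.

Let $\varepsilon=\sqrt{\tau^5/\gamma}$ and $\delta=\gamma/\tau^3$. We use the global coordinates $(\xi,\omega,y)$ defined by
$$u=\varepsilon s\,\big(\xi f+\delta(\omega e+\tau y)\big),\qquad y\perp f,e .$$
Since $\xi=a/(\varepsilon s)$, their only constraint is
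$$\xi^2<\gamma/\tau^5 .\tag{13}$$
Two lemmas describe the field in these coordinates.

**Lemma 4.5.** The training flow takes the form
$$s^2\dot\xi=\phi_1+o(1),\qquad\delta\dot\omega=\phi_2+o(1),\qquad\delta\tau\dot y=\phi_3+o(1),$$
where
$$\phi_1=-2m_1\xi-\frac{\beta m_2}{2\omega},\qquad\phi_2=-2\beta\xi+\frac{\beta^2}{\omega^3}-\frac\mu\omega,\qquad\phi_3=-\frac{\beta^2}{\omega^2}y-\frac{\beta}{2\omega}b .$$
Here $b$ is the component of $B^2f$ orthogonal to $f,e$. The errors tend to zero in $C^1$ on compact subsets of $\{\omega\ne0\}$.

*Proof.* We have the exact identities
$$w+\gamma'af=s\sqrt{\frac\gamma\tau}\Big(\omega e+\tau y+\frac{\tau^3\xi}{1+\gamma}f\Big),\qquad S=\frac{\gamma s^2}{\tau}\Big(\omega^2+\tau+\tau^2|y|^2-\frac{\tau^6\xi^2}{1+\gamma}\Big).$$
Thus $\Gamma$, $wz^\top$ and $\mathcal M$ are locally bounded in $C^1$. Also, in $C^1$,
$$\frac{p_0}{\varepsilon s}=\frac\beta\omega\Big(1-\frac\tau{\omega^2}+O(\tau^2)\Big),\qquad\tau^{-1}\Gamma Bf=\frac\beta{\omega^2}e-\frac\beta\omega y+O(\tau).$$
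By (1) and (12),
$$\frac{\Phi(u)}{\varepsilon s}\to-2\xi Bf+\frac\beta\omega\Big(\frac\beta{\omega^2}e-\frac\beta\omega y-\frac12B^2f\Big)=\phi_1f+\phi_2e+\phi_3 .$$
Finally, $s^2\dot\xi=\dot a/(\varepsilon s)$. Differentiating $s$ in the other two coordinates produces terms with the factor $\delta\dot s/s=\tau^2\xi(\phi_1+o(1))$, which is negligible. ∎

**Lemma 4.6.** The coordinates of all nonzero fixed points eventually lie in one compact subset of $\{\omega\ne0\}$.

*Proof.* Take any sequence of nonzero fixed points. Lemma 4.2 and (11) give $|p_0|\le C|u|$. Since $\langle u,\Gamma Bf\rangle=\gamma\ell$, pairing (12) with $u$ gives
$$2\langle u,Bu\rangle=\delta p_0^2/s^2-p_0\langle u,Df\rangle+O(\tau|u|^2).$$
Hence $|p_0|\asymp|u|$. Equations (12) and (11) then imply
$$\Gamma Bf=O(\tau),\qquad\ell w=g+O(\tau).\tag{14}$$

Put $\chi=\gamma s^2\ell^2/\tau>0$. Using $w=u-af$ and (11),
$$\tau^{-1}\langle\ell w,\Gamma Bf\rangle=\tau^{-1}\big((\gamma+\gamma'a^2)\ell^2-\gamma'm_1a\ell\big)=\chi(1+O(\gamma))+O\big(\sqrt{\chi\gamma/\tau}\big).$$
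The left side is bounded by (14). So $\chi$ is bounded and this expression equals $\chi+o(1)$.

We also have $|\Gamma f|^2\le\langle f,\Gamma_0f\rangle\le\gamma$. Pairing (12) with $f$ and with $\ell w$ therefore gives
$$2\langle Bf,u\rangle=p_0\big(-\tfrac12m_2+o(1)\big),\qquad2\langle Bg,u\rangle=p_0\big(\chi-\mu+o(1)\big).$$
These combine to $2\langle B\zeta,u\rangle=p_0(\chi-\nu+o(1))$. By (10) and (14), the left side equals $(4\nu+o(1))/\ell$. Since $\ell p_0=\chi/\delta$,
$$\chi\big(\chi-\nu+o(1)\big)=(4\nu+o(1))\,\delta .$$
The right side is positive and tends to zero, so $\chi\to\nu$.

Now $|\xi|\le C|p_0|/(\varepsilon s)=C\sqrt\chi$ is bounded. By (14), $|\omega|\to\beta/\sqrt\nu$ and $y$ is bounded. ∎

**Proof of Theorem 4.4.** *The origin.* From (3),
$$\Phi'(0)=-2B+O(\tau)+\frac\tau\gamma\,(g+o(1))(g+o(1))^\top .\tag{15}$$
Thus $(\gamma/\tau)\Phi'(0)\to gg^\top$, and the origin is unstable.

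*Nonzero fixed points.* If $\phi_1=0$, then $\phi_2=(\beta^2/\omega^2-\nu)/\omega$. Hence $\phi=(\phi_1,\phi_2,\phi_3)$ has exactly two zeros, $\pm(\xi_*,\omega_*,y_*)$, with
$$\omega_*=\beta/\sqrt\nu,\qquad\xi_*=-\sqrt{\kappa_*}.$$
The Jacobian there is block triangular, with
$$\partial_y\phi_3=-\nu I,\qquad j:=\partial_\omega\phi_2=\frac{\mu-3\nu}{\omega_*^2},\qquad\Delta:=\det\frac{\partial(\phi_1,\phi_2)}{\partial(\xi,\omega)}=\frac{4m_1\nu}{\omega_*^2}>0 .$$
Both zeros are nondegenerate. By Lemmas 4.5 and 4.6, all nonzero fixed points approach them. If $\kappa<\kappa_*$, this is incompatible with (13). If $\kappa>\kappa_*$, the inverse function theorem gives exactly one fixed point near each zero.

*Stability.* Suppose $\mathfrak s\ne0$, so that $j$ has the opposite sign by (10). At a nonzero fixed point the eigenvalues solve
$$\det\big(\phi'+o(1)-\lambda\operatorname{diag}(s^2,\delta,\delta\tau I)\big)=0 .$$
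Substitute in turn $\lambda=\lambda'/s^2$, $\lambda'/\delta$ and $\lambda'/(\delta\tau)$, and divide each unbounded row by its scale. Continuity of roots shows that the eigenvalues are
$$\frac{\Delta/j+o(1)}{s^2},\qquad\frac{j+o(1)}{\delta},\qquad\frac{-\nu+o(1)}{\delta\tau},$$
with $\dim\mathcal H-2$ of the last kind. This proves parts 2 and 3.

*Exponential growth.* Let $\kappa<\kappa'<\kappa_*$. By (13), eventually $|\xi|\le\sqrt{\kappa'}$ on all of $\mathcal H$. Consider
$$\Omega=\{u:\ \omega_1\le\omega\le\omega_*,\ |y|\le L\},$$
with $a$ unrestricted. On $\omega=\omega_*$ we have $\phi_2=-2\beta(\xi+\sqrt{\kappa_*})<0$. Choose $\omega_1>0$ so small that $\phi_2>0$ on $\omega=\omega_1$. Then choose $L$ so large that $\langle y,\phi_3\rangle<0$ on $|y|=L$. These inequalities hold with uniform margins, so $\Omega$ is eventually forward invariant.

On $\Omega$,
$$\phi_1=-2m_1\big(\xi+\sqrt{\kappa_*}\,\omega_*/\omega\big)\le-2m_1\big(\sqrt{\kappa_*}-\sqrt{\kappa'}\big).$$
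Therefore $\frac d{dt}\operatorname{arsinh}a=\varepsilon(\phi_1+o(1))\le-c_1\varepsilon$ for some $c_1>0$. So $|a|$ grows exponentially, and by (2) so does the loss.

For the iteration, fix $\tau$ and $\gamma$. On $\Omega$ we have $|\Phi|=O(s)$, while the second derivatives of $\omega$, $y$ and $\operatorname{arsinh}a$ are $O(s^{-2})$. One step thus changes each of these quantities by $2\eta\tau$ times its derivative along the flow, plus a uniform $O(\eta^2)$. The inward inequalities persist in a boundary layer of fixed width. Hence invariance and exponential growth persist for small $\eta$.

*The planar case.* Let $\dim\mathcal H=2$ and $\kappa<\kappa_*$. The field (12) has linear growth, since $|\ell|\le C/(s\sqrt{\gamma'})$. By (15) and the rank-one determinant formula, $\det\Phi'(0)<0$. The only equilibrium is thus a saddle, of index $-1$.

Suppose a forward orbit has a nonzero limit point. Then it is periodic or crosses a short transversal twice. In either case we obtain a Jordan curve, made of an orbit arc and possibly a transversal segment, along which the field is never opposite to the tangent. The field has index $+1$ on this curve, whereas the enclosed index is $0$ or $-1$. This is impossible.

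Every orbit therefore tends to the origin or to infinity. The first alternative holds only on the stable curve of the saddle, and (2) completes the proof. ∎

## 5 Comparison with Other Update Rules

We first record the corresponding fact for EDMD-DL. It is a standard consequence of variable projection [4] and the Łojasiewicz inequality.

**Proposition 5.1.** Under Assumptions 2.1 and 2.2, let $\tau,\gamma>0$ and use the update $\widehat K=(G+\gamma I)^{-1}\Psi^\top K\Psi$. Then the training flow converges from every initialization.

*Proof.* This update minimizes $J+\gamma\|\widehat K\|_F^2$ over $\widehat K$. Training is therefore the gradient flow of the minimum value. That function is real analytic, and it is coercive by (2). Bounded trajectories of analytic gradient flows converge [3]. ∎

The next result shows that the sign of the Taylor remainder matters.

**Proposition 5.2.** Keep the assumptions of Theorem 4.4 on the system and the dictionary, and suppose $\mathcal H\subset\mathcal D(\mathcal A^2)$. Replace $H_{ij}$ by $\langle\psi_i,(\mathcal A+\frac\tau2\mathcal A^2)\psi_j\rangle$. For every $L>0$ and all sufficiently small $\tau$, there is a nonzero attracting fixed point whenever $0<\gamma\le L\tau^5$.

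*Proof.* It suffices to treat sequences with $\tau\to0$ and $\gamma/\tau^5\to\kappa<\infty$. Equations (11) and (12) hold with $B$ replaced by $B_\tau=B-\tau D_0$, and with $D$ replaced by $D-D_0$.

By the spectral theorem, $(D-D_0)f=-\tau(d+o(1))$, where $\langle f,d\rangle=m_3/6$ and $\langle Bf,d\rangle=m_4/6$. The ratios $m_{k+1}/m_k$ increase strictly, so $\langle e,d\rangle>0$ and $\langle\zeta,d\rangle>0$.

Define $e_\tau\to e$ using $B_\tau$, and write $u=\tau^{3/2}(\alpha f+\omega e_\tau+\tau^2y)$ with $y\perp f,e_\tau$. Then $S=\tau^3(\omega^2+\kappa\tau^2+o(\tau^2))$. Locally in $C^1$ for $\omega>0$,
$$\tau^{-3/2}\Phi\to-2B(\alpha f+\omega e)+k(\omega)-\frac{\beta^2}{\omega^2}y,\qquad k(\omega)=\frac\beta\omega d+\frac{\beta^2\kappa}{\omega^3}e .$$

By (10), the $\zeta$-component of the limit vanishes exactly when $4\nu\omega/\beta=\langle\zeta,k(\omega)\rangle$. The right side decreases from infinity to zero, so there is one positive root. The remaining components determine $\alpha$ and $y$.

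Let $\widetilde B$ be the compression of $B$ to $\operatorname{span}\{f,e\}$, so that $\widetilde B^{-1}e=\beta\zeta/(2\nu)$. The $(\alpha,\omega)$ block of the Jacobian has trace and determinant
$$-2\operatorname{tr}\widetilde B+\langle e,k'\rangle<0,\qquad\det(2\widetilde B)\Big(1-\frac\beta{4\nu}\langle\zeta,k'\rangle\Big)>0 .$$
The Jacobian is block triangular, with $y$ block $-\beta^2\omega^{-2}I$. The zero therefore persists. The scaling argument from the proof of Theorem 4.4, now with weights $(1,1,\tau^2I)$, shows that it is attracting. ∎

## 6 Application

For $d\mathbf X_t=-V'(\mathbf X_t)\,dt+\sigma\,dW_t$ with a confining polynomial $V$ of degree at least four, take $f=x-\mathbb Ex$. Integration by parts gives
$$(m_1,m_2,m_3)=\frac{\sigma^2}{2}\big(1,\ \mathbb EV'',\ \mathbb E(V'')^2\big),\qquad\kappa_*=\frac{\sigma^2}{64}\,(\mathbb EV'')^2\operatorname{Var}(V'').$$
The first two examples use one trainable function and an orthonormal basis of $\mathcal H=\operatorname{span}\{x,x^3\}$.

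### 6.1 1D Quartic Well

For $V=x^4/4$ and $\sigma=\sqrt2$, we have $m_0\approx0.676$, $m_1=1$, $m_2=3m_0$ and $m_3=9$. Thus
$$\kappa_*\approx0.628,\qquad\mathfrak s=21-27m_0^2>0 .$$
Take $\gamma=\kappa\,\Delta t^5$ with $\Delta t$ small. If $\kappa<\kappa_*$, the loss along the flow tends to infinity from almost every initialization. If $\kappa>\kappa_*$, the flow converges on an open set of initializations. The exponent in Theorem 4.1 therefore cannot be lowered.

### 6.2 1D Double-Well System

For $V=(x^2-1)^2/4$, Laplace's method gives $4\mathfrak s/\sigma^4\to8-12<0$ as $\sigma\to0$. Fix a small $\sigma$. By part 3 of Theorem 4.4, all fixed points are then unstable in the larger range $\gamma\le c\,\Delta t^3$, for some $c>0$ and all small $\Delta t$.

### 6.3 2D Triple-Well System

Every nonzero directional derivative of the potential in [10, Section 6.3] has cubic growth, so none is affine. With stationary sampling and the centered coordinates fixed, Theorem 4.1 applies to every admissible feature space containing those coordinates and the drift components.

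## 7 Conclusion

The ridge parameter in SDMD-DL determines whether training can converge. In our setting it must be at least of order $\Delta t^5$, even with infinite data and exact coefficients. In the smallest case, the first three spectral moments of the fixed observable give the exact constant at which nonzero fixed points appear.

Our results concern the iterates and the loss. They do not show that eigenvalues read off at a finite epoch are inaccurate, and they do not exclude convergence of the span while its basis keeps moving. They also do not cover trained hidden layers, adaptive optimizers or irreversible dynamics. In particular, the neural mass experiment of [10] lies outside our hypotheses, although it shows the same contrast with EDMD-DL. The exact threshold for several trainable functions remains open.

## Appendix A Avoidance of Unstable Fixed Points

The following argument is standard; compare [6].

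**Lemma A.1.** Let $\mathcal V$ be a real analytic vector field on Euclidean space, all of whose zeros are unstable. Then almost no forward trajectory converges. The same holds for the iterates of $\mathcal T=I+h\mathcal V$, for all but finitely many $h>0$.

*Proof.* Exclude the finitely many $h$ for which $\det\mathcal T'(0)=0$. By analyticity the critical set of $\mathcal T$ is then null, so preimages of null sets are null.

At a fixed point, $\mathcal T'$ has an eigenvalue of modulus greater than one. Split the space into its unstable and center-stable subspaces, with adapted norms. In a small convex neighborhood, differences of points that lie in the cone $|v^{u}|\ge|v^{cs}|$ stay in that cone and are uniformly expanded. The points whose orbits remain in the neighborhood therefore lie in a Lipschitz graph over the center-stable subspace, which is a null set.

Countably many such neighborhoods cover the fixed points. Every convergent orbit eventually remains in one of them, so its starting point lies in a countable union of preimages of null sets. For the flow, apply the same argument to the time-one map, which is a diffeomorphism on its open domain. ∎
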